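# WHEN IS THE GENERALISED COMPLEMENTARITY PROBLEM SOLVABLE FOR EVERY MOVING CONE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao's generalised complementarity problem, with constraint $x\in m(x)+L(x)$, is considered in a closed convex cone $K$ of dimension $n\ge2$. The mapping $m$ is continuous and the operator is upper semicontinuous with nonempty compact convex values. We ask which data give a solution for every continuous mapping $L$ whose values are closed convex cones. If subspaces are excluded as values, it suffices to test moving rays. For $n\neq4$ or $K=\mathbf R^n$, all these problems are solvable exactly when there is a trivial solution or one explicit mapping is homotopically essential. In dimension four this condition is sufficient but need not be necessary. For $m=0$, and for quasi-variational inequalities with a common feasible point, an exact condition for every $n\ge2$ is the absence of a certain path to infinity. An application to inequalities of obstacle type is given.

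## 1. Introduction

The complementarity problem for a mapping $f$ and a closed convex cone $K\subset\mathbf R^n$, with dual cone $K^*$, consists of the conditions

$$x\in K,\qquad f(x)\in K^*,\qquad \langle f(x),x\rangle=0. \tag{1}$$

Building on work of Chan and Pang [2] and of Parida and Sen [15], Yao [16] let both the cone and its vertex depend on the unknown. His problem asks for $x\in K$ and $y\in F(x)$ with

$$x-m(x)\in L(x),\qquad \theta(x,y)\in L(x)^*,\qquad \langle\theta(x,y),x-m(x)\rangle=0. \tag{2}$$

Here $m$ maps $K$ into $K$, each $L(x)$ is a cone in $K$, and $F$ is a point-to-set mapping. For convex cones, [16, Theorem 3.2] identifies (2) with the case $X=m+L$ of the quasi-variational inequality

$$x\in X(x),\qquad y\in F(x),\qquad \langle\theta(x,y),u-x\rangle\ge0\quad\forall u\in X(x). \tag{3}$$

The existence proofs in [16] make almost no use of the shape of $L(x)$ or of the way it turns. This suggests the following question.

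*For which $m$, $F$ and $\theta$ does (2) have a solution for every continuous $L$?*

Many sufficient conditions are known for one constraint mapping at a time. They rest on coercivity [1, 2, 4, 16], on degree theory [7, Section 2.8], [14], or on exceptional families [11, 17]. We know of no earlier characterisation of the data which are solvable for all $L$. We give such characterisations, with no monotonicity assumption, when the sets $\theta(x,F(x))$ are convex.

The answer is simplest when $K=\mathbf R^n$ and $\theta(x,F(x))=\{f(x)\}$, with $f$ and $m$ continuous. Put $g(x)=x-m(x)$. Then (2) is solvable for every $L$ if and only if the restriction of $f+g$ to the set $\{\langle f,g\rangle=0\}$ has no zero-free continuous extension to $\mathbf R^n$. If such an extension exists, even a rigidly rotating orthant can be made to give no solution. Our criteria also cover data for which solutions always exist, although no single ball contains a solution for every $L$.

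Section 2 fixes the assumptions and defines the mapping on which the answer depends. Section 3 contains the general criterion (Theorem 3.4), the exception in dimension four, and the exact replacement for coercivity (Theorem 3.7). It ends with the application to obstacle problems.

## 2. Preliminaries

As in [16], a point-to-set mapping is *continuous* if it is lower semicontinuous and has a closed graph. We write $\operatorname{ri}$ for relative interior and $P_K$ for the metric projection onto $K$. For a set $A$, the inequality $\langle A,u\rangle<0$ means that $\langle f,u\rangle<0$ for all $f\in A$.

A *moving cone* is a continuous mapping $L$ on $K$ whose values are nonempty closed convex cones in $K$. It is *one-sided* if none of its values is a linear subspace. A *moving ray* has the form $L(x)=\mathbf R_+v(x)$, where $v:K\to K\setminus\{0\}$ is continuous.

We use the following classical results.

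**THEOREM 2.1.**

(a) (Michael [13, Theorem 3.1‴]) *A lower semicontinuous mapping on a metric space, with nonempty convex values in $\mathbf R^n$, has a continuous selection.*

(b) (Borsuk; see [10, Chapter VI]) *A null-homotopic mapping from a closed subset of $\mathbf R^n$ into $\mathbf R^n\setminus\{0\}$ extends continuously to a mapping $\mathbf R^n\to\mathbf R^n\setminus\{0\}$.*

(c) (Leray and Schauder [12]) *Let $\Phi:\mathbf R^n\times[0,1]\to\mathbf R^n$ be continuous with $\Phi(\cdot,0)\equiv x_0$. If $\Phi(\cdot,1)$ has no fixed point, the component of $(x_0,0)$ in $\{(x,t):x=\Phi(x,t)\}$ is unbounded.*

(d) (Freudenthal; see [9, Chapter 4]) *For $k\ge2$, the suspension mapping $S^{k-1}\to\Omega S^k$ is $(2k-3)$-connected. The suspension $\pi_3(S^2)=\mathbf Z\to\pi_4(S^3)=\mathbf Z/2$ is reduction modulo two.*

(e) (See [9, Corollary 4.73]) *If $(M,M_0)$ is a CW pair with $H_*(M,M_0;\mathbf Z)=0$, every continuous mapping of $M_0$ into a sphere extends over $M$.*

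**REMARK.** The following assumptions are in force from now on.

1. $K$ is a closed convex cone with nonempty interior in $\mathbf R^n$, and $n\ge2$. Any cone of dimension at least two is covered by passing to its span and projecting $\theta$.
2. $m:K\to K$ is continuous, and $g(x)=x-m(x)$.
3. $T(x)=\theta(x,F(x))$ is nonempty and convex, and $T$ is locally bounded with a closed graph.
4. $E$ is a closed subset of $K$, in which solutions are sought. The main case is $E=K$.

Under the hypotheses on $F$ and $\theta$ in [16, Theorem 3.6], assumption 3 holds if $F$ is single-valued or $\theta$ is affine in $y$. We show at the end of the paper that its convexity requirement cannot be omitted.

Put $T_0(x)=\{f\in T(x):\langle f,g(x)\rangle=0\}$, and define the closed sets

$$Z=\{x\in E: g(x)\in K,\ T_0(x)\ne\emptyset\},\qquad B=\{x\in Z:g(x)\in\partial K\}.$$

A point $x\in E$ solves (2) for the ray $\mathbf R_+v$ if and only if $x\in Z$ and

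$$g(x)\in(0,\infty)v(x),\quad\text{or}\quad g(x)=0\ \text{ and }\ \max_{f\in T(x)}\langle f,v(x)\rangle\ge0. \tag{4}$$

We call $x$ a *trivial solution* if $g(x)=0$ and $T(x)\cap K^*\ne\emptyset$. Such a point solves (2) for every $L$.

A *test mapping* is a mapping $w=g-p$ on $Z$, where $p:Z\to K$ is continuous and, at each $x\in Z$,

$$\text{either}\quad\langle T_0(x),p(x)\rangle<0\quad\text{or}\quad p(x)=0\ne g(x). \tag{5}$$

If $T=\{f\}$ and $E$ contains no trivial solution, one may take

$$w=g-P_K(-f),$$

because $\langle f,P_K(-f)\rangle=-\|P_K(-f)\|^2$, and $P_K(-f)=0$ only when $f\in K^*$.

**LEMMA 2.2.** *Suppose that $E$ contains no trivial solution.*

(i) *There is a continuous $v:K\to\operatorname{int}K$ such that*

$$\langle T(x),v(x)\rangle<0\quad\text{whenever }x\in E\text{ and }g(x)=0. \tag{6}$$

(ii) *If a continuous $v:K\to K$ satisfies (6), then $g-\lambda v$ is a test mapping for some continuous $\lambda:Z\to[0,1]$.*

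(iii) *The test mappings form a convex set. Each is zero-free and maps $B$ outside $\operatorname{int}K$.*

**PROOF.** At a zero $x\in E$ of $g$, separation of $T(x)$ from $K^*$ gives $a\in\operatorname{int}K$ with $\langle T(x),a\rangle<0$. This inequality persists near $x$, so a partition of unity gives (i).

The set $\{x\in Z:\langle T_0(x),v(x)\rangle<0\}$ is open in $Z$ and contains the zeros of $g$ in $Z$. For (ii), take $\lambda$ positive exactly on this set.

Condition (5) is preserved by convex combinations. It excludes $g(x)=p(x)$, since $T_0(x)$ is nonempty and orthogonal to $g(x)$. Finally, $g(x)-p(x)\in\operatorname{int}K$ implies $g(x)\in\operatorname{int}K$. ∎

A test mapping $w$ is *inessential* if there is a homotopy $w_t:Z\to\mathbf R^n\setminus\{0\}$ from $w$ to a constant in $-K$, with $w_t(B)\cap\operatorname{int}K=\emptyset$ for all $t$. Otherwise it is *essential*. By Lemma 2.2, this property does not depend on the choice of $w$.

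## 3. The main results

We begin with three lemmas. The first uses a selection argument familiar from quasi-equilibrium problems; see Cubiotti [3] and [4, Theorem 3.1].

**LEMMA 3.1.** *Let $X$ be a continuous mapping on $K$ with nonempty closed convex values in $K$. If (3) has no solution in $E$, there is a continuous $s$ on $K$ with $s(x)\in\operatorname{ri}X(x)$ and*

$$\langle T(x),s(x)-x\rangle<0\quad\text{whenever }x\in E\cap X(x).$$

**PROOF.** The set $D=\{x\in E:x\in X(x)\}$ is closed. The mapping $U(x)=\{u:\langle T(x),u-x\rangle<0\}$ has convex values and an open graph.

For $x\in D$, the compact convex set $T(x)$ misses the cone $(X(x)-x)^*$. Separation gives a vector $d$ in the closed cone generated by $X(x)-x$ with $\langle T(x),d\rangle<0$. Hence $U(x)$ meets $\operatorname{ri}X(x)$.

The mapping equal to $U(x)\cap\operatorname{ri}X(x)$ on $D$, and to $\operatorname{ri}X(x)$ elsewhere, is lower semicontinuous. Apply Theorem 2.1(a). ∎

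In particular, if (2) has no solution in $E$ for a moving cone $L$, then $u=s-m$ is a continuous selection of $\operatorname{ri}L$ with

$$\langle T(x),u(x)-g(x)\rangle<0\quad\text{whenever }x\in E\text{ and }g(x)\in L(x). \tag{7}$$

When $K\neq\mathbf R^n$, fix $\ell\in K^*\setminus\{0\}$. Write $\bar z=z/\langle\ell,z\rangle$ if $\langle\ell,z\rangle>0$, and put

$$H=\ell^\perp,\qquad Q=\{\bar z:z\in\operatorname{int}K\},\qquad Y=Z\setminus B.$$

Thus $Q$ is an open convex subset of a translate of $H$, and $\bar g$ maps $Y$ into $Q$.

**LEMMA 3.2.** *Let $K\ne\mathbf R^n$, let a continuous $v_0:K\to Q$ satisfy (6), and let $A$ be a closed neighbourhood of $B$ in $Z$. Suppose that a continuous $\delta':Y\to H\setminus\{0\}$ agrees with $\bar g-v_0$ on $A\cap Y$. Then some moving ray gives no solution of (2) in $E$.*

**PROOF.** Near each point of $Y$, some constant $\eta\in(0,1]$ satisfies $\bar g-\eta\delta'\in Q$. At points of $A\cap Y$ we take $\eta=1$, and at other points we take a neighbourhood missing $A$. A partition of unity gives a continuous $\eta:Y\to(0,1]$ with $\bar g-\eta\delta'\in Q$ and with $\eta=1$ on $A\cap Y$.

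Set $v=\bar g-\eta\delta'$ on $Y$ and $v=v_0$ on $A$. These definitions agree on the overlap and give a continuous mapping $Z\to Q$. Since $Q$ is homeomorphic to $\mathbf R^{n-1}$, it extends to $K$.

The first alternative in (4) would give $x\in Y$ and $\bar g(x)=v(x)$, which is false. The second is excluded by (6), since the zeros of $g$ in $E$ lie in $B$. ∎

The next lemma is a noncompact form of a standard fact about cohomotopy. Franek and Krčál [8, Theorem A] use the compact polyhedral form to study robust zeros.

**LEMMA 3.3.** *Let $K\ne\mathbf R^n$ and let $A$ be closed in $Y$. Let $G$ be a homotopy in the sphere $H\cup\{\infty\}$ from a mapping $\delta:Y\to H$ to the constant $\infty$, with $0\notin G(A\times[0,1])$. If $n\ne4$, or if $Y$ has empty interior in $\mathbf R^n$, then $\delta|_A$ extends to a continuous mapping $Y\to H\setminus\{0\}$.*

**PROOF.** The set $Y$ is locally closed, and spheres are absolute neighbourhood retracts. We may therefore extend $\delta$ and $G$, with the same end conditions, to an open set $U\subset\mathbf R^n$ in which $Y$ is closed. Triangulate $U$ so finely that $A$ lies in a subcomplex $A_1$ with $0\notin G(A_1\times[0,1])$.

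Put $k=n-1$. Let $\mathcal P$ be the space of paths $\omega$ in $H\cup\{\infty\}$ with $\omega(0)\ne\infty$ and $\omega(1)\ne0$. Let $j:H\setminus\{0\}\to\mathcal P$ assign constant paths. The two endpoints range over contractible sets. Moving them along meridians to $0$ and $\infty$, respectively, identifies $j$ up to homotopy with the suspension mapping $S^{k-1}\to\Omega S^k$.

The homotopy $G$ is a mapping $U\to\mathcal P$. On $A_1$ it is homotopic to $j\circ\delta$, by shrinking each path to its initial point. Hence $j\circ\delta|_{A_1}$ extends over $U$.

If $n\ge5$, then $\dim U\le2k-3$. By Theorem 2.1(d), this extension can be deformed into $H\setminus\{0\}$ relative to $A_1$.

If $n=2$ or $3$, then $j$ has a left homotopy inverse. Indeed, $S^0\to\Omega S^1$ is injective on components, while $S^1\to\Omega S^2$ is an isomorphism on $\pi_1$ and $S^1$ is a $K(\mathbf Z,1)$. Compose with this inverse and use homotopy extension.

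If $n=4$, Theorem 2.1(d) gives an extension over the union of $A_1$ and the $3$-skeleton. In each remaining $4$-simplex choose an interior point outside $Y$. Radial projection from these points maps $Y$ into that union and fixes $A$. Composition gives the required extension. ∎

We can now answer the question for one-sided cones.

**THEOREM 3.4.** *Consider the following statements:*

(i) *problem (2) has a solution in $E$ for every one-sided moving cone;*

(ii) *problem (2) has a solution in $E$ for every moving ray;*

(iii) *either $E$ contains a trivial solution, or the test mappings are essential.*

*Statements (i) and (ii) are equivalent, and (iii) implies both. All three are equivalent if $n\ne4$, or $K=\mathbf R^n$, or $Z$ has empty interior.*

**PROOF.** Clearly (i) implies (ii).

*(ii) implies (i).* Suppose that a one-sided $L$ gives no solution in $E$, and take $u$ as in (7). Since $L(x)$ is not a subspace, $0\notin\operatorname{ri}L(x)$. Thus $\mathbf R_+u$ is a moving ray. A solution $x\in E$ for this ray would have $g(x)\in L(x)$ and $\langle f,u(x)-g(x)\rangle\ge0$ for some $f\in T(x)$. This contradicts (7).

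*(iii) implies (ii).* Suppose that $\mathbf R_+v$ gives no solution in $E$. Then $E$ contains no trivial solution and (6) holds. Take a test mapping $w=g-\lambda v$ and put

$$w_t=(1-t)w-tv.$$

Neither $w_0$ nor $w_1$ has a zero. A zero of $w_t$ with $0<t<1$ would make $g$ a positive multiple of $v$, and so would be a solution by (4).

Moreover, $(1-t)g\in w_t+K$. On $B$ we have $(1-t)g\in\partial K$, so $w_t\notin\operatorname{int}K$ there. Continue by the homotopy $-v((1-t)x)$. Its values lie in $-K\setminus\{0\}$, which misses $\operatorname{int}K$ if $B\ne\emptyset$. Hence $w$ is inessential.

*(ii) implies (iii), under the stated conditions.* Suppose that $E$ contains no trivial solution and that the test mappings are inessential.

First let $K=\mathbf R^n$. By Theorem 2.1(b), $-w=p-g$ extends to a zero-free $v$ on $\mathbf R^n$. If $x\in Z$ and $g(x)=0$, then $\langle T(x),v(x)\rangle<0$ by (5). If $g(x)=tv(x)$ with $t>0$, then $tp(x)=(1+t)g(x)\ne0$, which contradicts (5). Thus (4) never holds.

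Now let $K\ne\mathbf R^n$. By Lemma 2.2, choose $v_0:K\to Q$ satisfying (6) and a test mapping $w=g-\lambda v_0$. Let $w_t$ be a homotopy showing that $w$ is inessential. For $z\neq0$ define

$$\sigma_x(z)=\begin{cases}\bar z-v_0(x)&\text{if }\langle\ell,z\rangle>0,\\ \infty&\text{otherwise.}\end{cases}$$

This is jointly continuous with values in $H\cup\{\infty\}$. It vanishes exactly when $z$ is a positive multiple of $v_0(x)$.

On $Y$, join $g$ to $w$ by $g-t\lambda v_0$. Where $\lambda=0$, this homotopy is stationary. Where $\lambda>0$, condition (5) shows that $g$ and $v_0$ are linearly independent, so the homotopy avoids the line $\mathbf Rv_0$.

Follow this homotopy by $w_t$ and apply $\sigma_x$. We obtain a homotopy $G$ on $Y$ from $\bar g-v_0$ to $\infty$. It can take the value $0$ only at points of

$$D=\{x\in Z:\sigma_x(w_t(x))=0\text{ for some }t\in[0,1]\}.$$

The set $D$ is closed. It misses $B$, because $v_0(x)\in\operatorname{int}K$. Choose a closed neighbourhood $A$ of $B$ in $Z$ which misses $D$. Lemma 3.3, applied to $A\cap Y$, provides the mapping $\delta'$ required by Lemma 3.2. Hence (ii) fails. ∎

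Subspace values can be admitted in the two principal cases.

**COROLLARY 3.5.** *Let $E=K$.*

(i) *If $K=\mathbf R^n$, then (2) is solvable for every moving cone if and only if Theorem 3.4(iii) holds.*

(ii) *If $K$ is pointed and $n\neq4$, then (2) is solvable for every moving cone if and only if Theorem 3.4(iii) holds and $m$ has a fixed point.*

**PROOF.** (i) Suppose that some moving cone $L$ gives no solution. Take $u$ as in (7) and put $v=u-g$. A zero of $v$ would have $g(x)\in L(x)$ and would contradict (7). If $g(x)=tv(x)$ with $t\ge0$, then $g(x)=tu(x)/(1+t)\in L(x)$, and so $\langle T(x),v(x)\rangle<0$. Thus the moving ray $\mathbf R_+v$ gives no solution. Now apply Theorem 3.4.

(ii) The only subspace in $K$ is $\{0\}$. The set where $L(x)=\{0\}$ is closed by lower semicontinuity. Its complement is closed too, as one sees by taking limits of unit vectors. Hence $L$ is one-sided or identically $\{0\}$. In the latter case, the solutions are the fixed points of $m$. ∎

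The exception in dimension four is real. It comes from the kernel of suspension, as does the sharpness example in [8].

**EXAMPLE 3.6.** Let $E=K=\{(x',x_4)\in\mathbf R^3\times\mathbf R:\|x'\|\le x_4\}$ and $\theta=0$. Let $h:S^3\to S^2$ have Hopf invariant two. Write $x=(0,4)+\rho\xi$ with $\rho\ge0$ and $\xi\in S^3$, and set

$$g(x)=\bigl(\rho h(\xi),\ 1-3\max\{0,\rho-1\}\bigr).$$

Then $m(x)=x-g(x)$ lies in $K$, since $\|m'(x)\|\le2\rho\le m_4(x)$. The mapping $g$ has no zero, $Z$ is the ball $\rho\le1$, and $B$ is its boundary.

Every moving ray is generated by some $(v',1)$ with $\|v'\|\le1$. If it gave no solution, $\rho h(\xi)-v'(x)$ would be zero-free on $Z$. On $B$ this mapping is homotopic to $h$ through the zero-free mappings $h-tv'$. Thus $h$ would be null-homotopic, which is false. So Theorem 3.4(ii) holds.

On the other hand, $w=g$ is a test mapping. After normalisation it is the cone on $h$, mapping $Z$ into the cap $K\cap S^3$. Its class in $\pi_4(S^3,S^3\setminus\operatorname{int}K)\cong\pi_4(S^3)$ is the suspension of $[h]$, which is zero. Hence $w$ is inessential, and Theorem 3.4(iii) fails.

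We turn to the setting of [16, Theorem 3.6], where the constraint sets share a point $x_0\in K$. Coercivity is there used to control the open set

$$N=\{x\in\operatorname{int}K:\langle T(x),x-x_0\rangle<0\}.$$

An *exceptional path from $x_0$* is a continuous $\gamma:[0,\infty)\to K$ such that

- $\gamma(t)\in N$ for $t>0$, and $\|\gamma(t)\|\to\infty$ as $t\to\infty$;
- $\gamma(t)=x_0+ta$ for small $t\ge0$, where $\langle T(x_0),a\rangle<0$.

The sufficiency part of the next theorem is a continuation argument in the tradition of [6, 11, 12]. The new point is that this condition is also necessary.

**THEOREM 3.7.** *For $x_0\in K$, the following are equivalent:*

(i) *problem (3) is solvable for every continuous $X$ on $K$ with closed convex values such that $x_0\in X(x)\subset K$ for all $x$;*

(ii) *there is no exceptional path from $x_0$.*

*If $x_0=0$ and $m=0$, they are also equivalent to each of the following:*

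(iii) *problem (2) is solvable for every moving cone;*

(iv) *problem (2) is solvable for every moving ray.*

**PROOF.** We take $E=K$.

*(ii) implies (i).* Suppose that (3) has no solution, and take $s$ from Lemma 3.1. Since $[x_0,s(x)]\subset X(x)$, we have

$$\langle T(x),s(x)-x\rangle<0\quad\text{whenever }x\in[x_0,s(x)]. \tag{8}$$

This says that the graph of $s$ misses a certain closed subset of $K\times K$. We may therefore add to $s$ a small positive continuous multiple of an interior vector of $K$. So assume that $s(K)\subset\operatorname{int}K$ and that (8) still holds.

By (8), $s$ has no fixed point. Apply Theorem 2.1(c) to

$$\Phi(x,t)=x_0+t\bigl(s(P_Kx)-x_0\bigr),$$

and project the resulting component to $\mathbf R^n$. This gives a closed, connected, unbounded set $\Sigma\subset K$ containing $x_0$. Each other point $x\in\Sigma$ lies in $\operatorname{int}K$ and satisfies $x-x_0=\frac{t}{1-t}(s(x)-x)$ for some $t\in(0,1)$. Hence $\Sigma\setminus\{x_0\}\subset N$.

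Put $a=s(x_0)-x_0$, so that $\langle T(x_0),a\rangle<0$. For small $\varepsilon>0$, the path-connected set

$$W=\{x_0+tu:0<t<\varepsilon,\ \|u-a\|<\varepsilon\}$$

lies in $N$. Since $s$ is continuous and $a\ne0$, some open ball $D_0$ about $x_0$ satisfies $\Sigma\cap D_0\subset W\cup\{x_0\}$.

Cover $\Sigma\setminus D_0$ by a family of open balls in $N$ which is locally finite in $\mathbf R^n$, and add $D_0$. Call two balls adjacent if they share a point of $\Sigma$. The resulting graph is connected, infinite and locally finite. König's lemma gives distinct balls $D_0,D_1,\dots$ and points $z_j\in\Sigma\cap D_j\cap D_{j+1}$.

Go from $x_0$ a short distance along $a$, then within $W$ to $z_0$, and then along the polygon $z_0z_1z_2\dots$. This is an exceptional path.

*(i) implies (ii).* Let $\gamma$ be an exceptional path, parametrised so that $\|a\|=1$. Choose $\varepsilon>0$ such that $\gamma(t)=x_0+ta$ for $t\le\varepsilon$, and $\langle T(x),a\rangle<0$ for $x\in K$ with $\|x-x_0\|\le\varepsilon$. On $\mathbf R^n$ put

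$$\beta(x)=\max\{0,\varepsilon-\|x-x_0\|\},\qquad q_0(x)=x-x_0-\beta(x)a.$$

The only zero of $q_0$ is $z_0=\gamma(\varepsilon/2)$. We remove it by the standard device of pushing it to infinity.

Choose points $z_1,z_2,\dots$ along $\gamma$ and closed balls $D_j\subset N$, forming a locally finite family in $\mathbf R^n$, with $z_j,z_{j+1}\in\operatorname{int}D_j$. Let $h_j$ be a homeomorphism of $\mathbf R^n$ which is the identity outside $D_j$ and takes $z_{j+1}$ to $z_j$. Put $q_{j+1}=q_j\circ h_j$.

The only zero of $q_j$ is $z_j$, and the sequence $(q_j)$ is eventually constant on each bounded set. Its limit $q$ is therefore continuous and zero-free. It agrees with $q_0$ outside the closed set $D=\bigcup D_j\subset N$.

Choose a continuous $\eta:K\to(0,1]$ which equals $1$ outside $N$ and is so small on $D$ that

$$u(x)=x-\eta(x)q(x)$$

belongs to $K$ there. Outside $D$, the point $u(x)$ is a convex combination of $x$ and $x_0+\beta(x)a$. Thus $u$ maps $K$ into itself and has no fixed point.

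Take $X(x)=[x_0,u(x)]$, and suppose that $x$ solves (3) with $f=\theta(x,y)$. If $x\in N$, then $x$ is not an endpoint of $X(x)$. So $\langle f,x-x_0\rangle=0$, contrary to the definition of $N$. If $x\notin N$, then $u(x)=x_0+\beta(x)a\ne x$. Hence $\beta(x)>0$ and $u(x)-x$ is a positive multiple of $a$. This gives $\langle f,u(x)-x\rangle<0$, again a contradiction.

Now let $x_0=0$ and $m=0$. Clearly (i) implies (iii), and (iii) implies (iv).

*(iv) implies (ii).* Let $\gamma$ be an exceptional path. If $K=\mathbf R^n$, take $u$ as above and put $v(x)=u(x)-x$. A solution for $\mathbf R_+v$ would satisfy $x\in[0,u(x)]$, $\langle f,x\rangle=0$ and $\langle f,u(x)-x\rangle\ge0$. It would then solve (3) for $X(x)=[0,u(x)]$, which is impossible.

Let $K\ne\mathbf R^n$. Then $a\in\operatorname{int}K$, and we rescale so that $a\in Q$. Make $\gamma$ polygonal and remove its loops. Its image $\Gamma\subset N\cup\{0\}$ is then a closed copy of $[0,\infty)$ which begins with a segment along $a$.

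Put $\Pi x=x-\langle\ell,x\rangle a$. The mapping $(z,t)\mapsto z+ta$ is a homeomorphism of $\partial K\times[0,\infty)$ onto $K$, and $\Pi$ maps $\partial K$ homeomorphically onto $H$. Choose a positive continuous $\tau$ on $\partial K$ so small that the collar

$$A_0=\{z+ta:z\in\partial K,\ 0\le t\le\tau(z)\}$$

meets $\Gamma$ exactly in the initial segment $[0,\tau(0)a]$.

The set $K'=\{z+ta:z\in\partial K,\ t\ge\tau(z)\}$ is homeomorphic to a closed half-space, and $\Gamma\cap K'$ to a closed half-line. Both have zero cohomology with compact supports. So does the manifold $M=K'\setminus\Gamma$, by the long exact sequence. Lefschetz duality gives $H_*(M,\partial M;\mathbf Z)=0$.

The manifold $M$ is triangulable, being homeomorphic to an open subset of a half-space. By Theorem 2.1(e), the mapping $\Pi:\partial M\to H\setminus\{0\}$ extends over $M$. We obtain a continuous $\Pi':K\setminus\Gamma\to H\setminus\{0\}$ which equals $\Pi$ on $A_0\setminus\Gamma$.

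Since $Y$ misses $\Gamma$, Lemma 3.2 applies with $v_0\equiv a$, $A=A_0\cap Z$ and $\delta'(x)=\Pi'(x)/\langle\ell,x\rangle$. Hence (iv) fails. ∎

**REMARK.** The lower limit in the coercivity hypothesis of [16, Theorem 3.6] should be read as an upper limit, as it is in the proof there. Otherwise a nonzero constant $\theta$ with $X\equiv\mathbf R^n$ is a counterexample. So read, and imposed for all $X$, the hypothesis makes $N$ bounded. Condition (ii) is strictly weaker, even when $N$ is connected.

**EXAMPLE 3.8.** Let $K=\mathbf R^2$, $m=0$ and $x_0=0$. Let $V$ be the union of the disc $\|x-e_1\|<1$ and the disjoint rectangles

$$\Bigl(1+\frac1{2j+1},\,1+\frac1{2j}\Bigr)\times(0,j),\qquad j\ge1.$$

Take $T=\{f\}$, where

$$f(x)=\max\{0,1-\|x\|\}(x-2e_1)-\operatorname{dist}(x,\mathbf R^2\setminus V)\,x.$$

Then $N=V$ is connected and unbounded. A path to infinity in $N$ would eventually stay in one rectangle, which is impossible. Hence (2) is solvable for every moving cone.

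For $r\ge1$, replace $f(x)$ by $f(x)-\max\{0,\|x\|-r\}x$. Then $N$ becomes $V\cup\{\|x\|>r\}$, so there is an exceptional path, and some moving ray gives no solution. For that ray, the original problem has no solution with $\|x\|\le r$. Thus no theorem which bounds a solution independently of $L$ can cover this example.

As in [16], we finish with inequalities of obstacle type, but we let the ordering cone turn with the state. Let $f,m:\mathbf R^n\to\mathbf R^n$ be continuous. Fix a closed convex cone $L_0$ which is not a subspace, such as $\mathbf R^n_+$. Given a continuous $R:\mathbf R^n\to SO(n)$, we seek $x$ with

$$x\in m(x)+R(x)L_0,\qquad\langle f(x),u-x\rangle\ge0\quad\forall u\in m(x)+R(x)L_0. \tag{9}$$

**THEOREM 3.9.** *Let $E=K=\mathbf R^n$ and $T=\{f\}$, so that $Z=\{\langle f,g\rangle=0\}$. The following are equivalent:*

(i) *problem (9) is solvable for every continuous $R$;*

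(ii) *problem (2) is solvable for every moving cone;*

(iii) *every continuous mapping of $\mathbf R^n$ into itself which agrees with $f+g$ on $Z$ has a zero.*

*Moreover, let $U$ be a bounded open set with $\partial U\subset Z$, and suppose that the Brouwer degree $\deg(f+g,U,0)$ is defined and nonzero. Then (2) has a solution on $\partial U$ for every one-sided moving cone.*

**PROOF.** The zeros of $f+g$ on $Z$ are exactly the trivial solutions. If there are none, $f+g$ is a test mapping. Hence (iii) implies (ii), by Theorem 2.1(b) and Corollary 3.5. Clearly (ii) implies (i).

Suppose that (iii) fails, and let $w$ be a zero-free extension. Choose $z\in L_0$ with $-z\notin L_0$. By Moreau's decomposition, $z+P_{L_0}(-z)$ is a nonzero element of $L_0\cap L_0^*$. Let $c$ be its normalisation.

The mapping $R\mapsto Rc$ is a fibre bundle $SO(n)\to S^{n-1}$, and $\mathbf R^n$ is contractible. So there is a continuous $R$ with $R(x)c=-w(x)/\|w(x)\|$. A solution of (9) would lie in $Z$ and satisfy $g(x)\in R(x)L_0$ and $f(x)\in R(x)L_0^*$. It would follow that

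$$0\le\langle f(x)+g(x),R(x)c\rangle=-\|w(x)\|<0.$$

Thus (i) fails.

For the last assertion, apply Theorem 3.4 with $E=\partial U$. The test mapping $f+g$ is essential there, since its degree is nonzero. ∎

The last assertion needs no bound on the obstacle and no condition at infinity. If $k$ such sets $U$ have disjoint boundaries, there are at least $k$ solutions. When $m=0$, $L$ is constant and $U$ is the unit ball, it reduces to the single-valued case of Debreu's equilibrium lemma [5] under Walras' law.

Finally, the convexity of $T(x)$ cannot be dropped, even from the equivalence of (i) and (ii) in Theorem 3.4. Take $E=K=\mathbf R^2$, $m=0$, $F\equiv[\pi/2,3\pi/2]$ and $\theta(x,y)=(\cos y,\sin y)$. Since $\pm e_2\in T(0)$, the origin is a solution for every moving ray. The constant half-plane $L=\{x_1\ge0\}$ gives no solution, because $T(x)$ never meets $L^*=\mathbf R_+e_1$.
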